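\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\hB}{\widehat B_S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\matop}{mat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Bounds on the Risk Excluded by\\ Low-Rank Perturbations}
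\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case risk that is lost when perturbations under a matrix second-moment budget are confined to a subspace, such as one given by shared row and column spaces. For losses with curvature bounded below, we determine the exact range of this excluded risk in terms of the budget, the subspace, the curvature bound, and the multiplier of the unrestricted problem. This sharpens the main theorem of Zhu, Wu, and Xie and removes its smoothness, feature, and finite-support hypotheses. For convex losses, the excluded risk lies between the price of the lost budget and twice that price, and an explicit range condition is necessary and sufficient for it to vanish. A spectral rule then selects a subspace of given dimension whose excluded risk is at most twice the minimum. No polynomial-time method guarantees a smaller constant unless $\mathrm P=\mathrm{NP}$.
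\end{abstract}

\section{Introduction}\label{sec:intro}

Distributionally robust optimization (DRO) judges a decision by its worst expected loss over a family of distributions. Let $\xi=(X,Y)\sim\PP$ be an observation with input $X\in\R^{m_1\times m_2}$, and let $f_\xi(Z)$ be the loss of a fixed decision once $X$ is moved to $X+Z$. With $z=\vecop(Z)\in\R^d$, $d=m_1m_2$, and a budget $B\succ0$, the worst-case risk is
\[
 R:=\sup\bigl\{\E f_\xi(z):\ \E[zz^\top]\preceq B\bigr\},
\]
where the conditional law of $z$ given $\xi$ is free. Zhu, Wu, and Xie \cite{zwx} proposed to allow only displacements $Z=UCV^\top$, where $U\in\R^{m_1\times r}$ and $V\in\R^{m_2\times s}$ are fixed and have orthonormal columns. This amounts to requiring $z\in\range(S)$ for the \emph{$(r,s)$ support} $S=V\otimes U$. Write $R_S$ for the restricted risk and $\Delta_S:=R-R_S$ for the \emph{excluded risk}. The support is \emph{lossless} if $\Delta_S=0$.

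Their main theorem \cite[Theorem~3.1]{zwx} concerns finitely many observations, with masses $p_i$ and losses
\begin{equation}\label{eq:feature}
 f_i(z)=h_i(S_0^\top z),\qquad h_i\in C^2,\qquad -LI\preceq\nabla^2h_i\preceq LI,
\end{equation}
where $S_0=V_0\otimes U_0$ has orthonormal columns. Put $D=S_0^\top BS_0$ and $D_S=S_0^\top S(S^\top B^{-1}S)^{-1}S^\top S_0$. The theorem identifies $R$ and $R_S$ with the worst-case risks of the losses $h_i$ under the budgets $D$ and $D_S\preceq D$, and shows that
\begin{equation}\label{eq:old}
 \tr[\Lambda_0(D-D_S)]\le\Delta_S\le c_D\tr(D-D_S),
 \qquad c_D:=\frac{g_0+L\sqrt{\tr D}}{\sqrt{\lambda_{\min}(D)}}.
\end{equation}
Here $\Lambda_0$ is a dual-optimal multiplier at $D$, and $g_0^2=\sum_ip_i\|\nabla h_i(0)\|^2$. The theorem also shows that $\range(BS_0)\subseteq\range(S)$ implies losslessness, and proves the converse if $\Lambda_0\succ0$.

The two sides of \eqref{eq:old} can be far apart. Already for $h_i(c)=\|c\|^2/2$, their ratio is $2\sqrt{\tr D/\lambda_{\min}(D)}$, which grows with both the dimension and the conditioning. In the experiments of \cite{zwx}, however, the lower bound is close to the true value. We therefore ask how accurately the multiplier determines $\Delta_S$, and how well one can choose a support when no small one is lossless. Our answers are as follows.

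\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{The exact range of the excluded risk.}
Theorem~\ref{thm:main} allows any nominal distribution and any loss with quadratic growth and a lower curvature bound. It gives an interval that contains $\Delta_S$, and every point of this interval is attained. Its left endpoint $\delta_S$ reduces to the lower bound in \eqref{eq:old}. For every convex loss,
\[
 \delta_S\le\Delta_S\le2\delta_S,
\]
and both constants are optimal. Under \eqref{eq:feature}, with or without convexity, $\Delta_S-\delta_S$ is of second order in $D-D_S$ (Corollary~\ref{cor:feature}).

\item \emph{Lossless supports.}
For convex losses we characterize all lossless supports and their minimal dimensions, with no condition on the multiplier (Corollary~\ref{cor:least}). Without convexity, deciding whether a lossless $(1,1)$ support exists is NP-hard, even under \eqref{eq:feature} (Proposition~\ref{prop:concave}).

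\item \emph{Support selection.}
For convex losses, one eigendecomposition gives a subspace of prescribed dimension whose excluded risk is within a factor $2$ of the minimum. For $(r,s)$ supports and a separable budget, the factor is $4$ (Theorem~\ref{thm:spectral}). Every constant factor below $2$ is NP-hard to achieve, even if the multiplier is supplied (Theorem~\ref{thm:hard}).
\end{itemize}

\subsection{Related work}

\emph{Dimension reduction in moment-based DRO.}
The model, the reduction of the budget to a support, and the bound $\delta_S\le\Delta_S$ come from \cite{zwx}. For the ambiguity set of Delage and Ye \cite{delage} and piecewise linear convex losses, Cheng et al.\ \cite{cheng} and Cheramin et al.\ \cite{cheramin} whiten the uncertainty, keep its principal components, and give additive upper bounds on the resulting gap. Jiang et al.\ \cite{jiang} bound the rank of an optimal dual matrix in terms of the number of affine pieces, and they optimize the subspace through a nonconvex semidefinite program. These three papers also treat the outer decision and polyhedral constraints on the uncertainty, which we do not. To our knowledge, no earlier result determines the gap up to a universal factor or identifies the approximation threshold for minimizing it.

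\emph{Value functions and covariance factors.}
Our bounds use the fact that the worst-case risk is concave in the budget and, up to a quadratic term, convex in a square root of the budget. We combine this with the device of Benveniste and Scheinkman \cite{bs}: a convex function touched from above by a smooth function is differentiable at the contact point. The remainder that appears is a squared Bures--Wasserstein distance \cite{bjl,gelbrich}. Acciaio et al.\ \cite{acciaio} also differentiate optimal values along covariance factors, in first-order expansions for Gaussian control problems.

\emph{Spectral truncation and hardness.}
The row and column truncation in Section~\ref{sec:selection} is the higher-order singular value decomposition \cite{hosvd}. It is applied to Wasserstein worst-case responses in \cite[Remark~4.4]{zwx}, with a curvature-dependent guarantee. We apply it to the whitened moment multiplier. Our hardness proof starts from the inapproximability of the clique number \cite{hastad,zuckerman} and uses the Ramsey bound of \cite{es}.

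\subsection{Organization}
Section~\ref{sec:model} studies the risk as a function of the budget. Section~\ref{sec:moment} proves the main theorem, and Section~\ref{sec:wass} records a consequence for Wasserstein budgets. Section~\ref{sec:selection} treats the choice of a support.

\subsection{Notation}
We identify a matrix $Z$ with its stacked columns $z=\vecop(Z)$ and write $Z=\matop(z)$. The Frobenius, operator, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $\preceq$ for the Loewner order, $A^\dagger$ for the pseudoinverse, and $e_i$ for the standard basis vectors. Square roots are positive semidefinite. A \emph{support} is any $S\in\R^{d\times k}$ with orthonormal columns. It need not be a Kronecker product unless we call it an $(r,s)$ support.

\section{The Budget Value Function}\label{sec:model}

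Let $\PP$ be any distribution on a standard Borel space. A \emph{perturbation} is a square-integrable random vector $z\in\R^d$ defined jointly with $\xi$. Set $J(z):=\E f_\xi(z)$ and $M(z):=\E[zz^\top]$. Conditions on $f_\xi$ are understood to hold for $\PP$-almost every $\xi$.

\begin{assumption}[Growth and lower curvature]\label{ass}
The loss is jointly measurable, $\E|f_\xi(0)|<\infty$, and
$|f_\xi(z)-f_\xi(0)|\le a(\xi)\|z\|+b\|z\|^2$ for some $a\in L^2(\PP)$ and $b\ge0$. There is a symmetric matrix $H$, with either $H\succeq0$ or $H\preceq0$, such that $z\mapsto f_\xi(z)-z^\top Hz$ is convex.
\end{assumption}

The growth condition is that of \cite[Assumption~2.2]{zwx}, and its constants do not enter our main bounds. Convex losses, including hinge and absolute losses, have $H=0$. The losses \eqref{eq:feature} satisfy the assumption with $H=-\frac L2S_0S_0^\top$.

For $M\succeq0$ and $A\in\R^{d\times d}$, define
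\[
 \cV(M):=\sup\{J(z):M(z)\preceq M\},\qquad \phi(A):=\cV(AA^\top).
\]
The function $\cV$ is finite and nondecreasing. It is concave because $J(z)$ and $M(z)$ are affine under mixtures of conditional laws. A \emph{multiplier at $M_0$} is a symmetric matrix $\Lambda$ such that
\begin{equation}\label{eq:multiplier}
 \cV(M)\le\cV(M_0)+\tr[\Lambda(M-M_0)]\qquad\text{for all }M\succeq0.
\end{equation}
A multiplier exists at every $M_0\succ0$ by concavity, and it is positive semidefinite by monotonicity. By weak duality, each dual-optimal matrix of \cite[Proposition~2.3]{zwx} is a multiplier in this sense.

Let $P_S$ be the orthogonal projector onto $\range(B^{-1/2}S)$, and put
\[
 \hB:=B^{1/2}P_SB^{1/2}=S(S^\top B^{-1}S)^{-1}S^\top\preceq B.
\]
For $w=B^{-1/2}z$, the two conditions $M(w)\preceq I$ and $w=P_Sw$ almost surely are together equivalent to $M(w)\preceq P_S$. Hence, as in \cite[Lemma~2.1]{zwx},
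\begin{equation}\label{eq:reduction}
 R=\cV(B),\qquad R_S=\cV(\hB).
\end{equation}
The next lemma bounds the slack in \eqref{eq:multiplier}. It does not require a worst-case distribution to exist.

\begin{lemma}[Global quadratic expansion]\label{lem:expansion}
Under Assumption~\ref{ass}, the function $\chi(A):=\phi(A)-\tr(A^\top HA)$ is convex. If $\Lambda$ is a multiplier at $A_0A_0^\top$, then $\Lambda\succeq H$, and every $A\in\R^{d\times d}$ satisfies
\begin{equation}\label{eq:expansion}
 0\le\phi(A_0)-\phi(A)-\tr[\Lambda(A_0A_0^\top-AA^\top)]
 \le\|(\Lambda-H)^{1/2}(A-A_0)\|_F^2.
\end{equation}
In particular, $\nabla\phi(A_0)=2\Lambda A_0$, and the multiplier at a positive definite budget is unique.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
If $M(w)\preceq I$, then $M(Aw)\preceq AA^\top$. Conversely, suppose $M(z)\preceq AA^\top$. Then $z\in\range(A)$ almost surely, so $z=Aw$ for $w=A^\dagger z$, and $M(w)\preceq A^\dagger A\preceq I$. Therefore
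\begin{equation}\label{eq:factor}
 \phi(A)=\sup_{M(w)\preceq I}J(Aw).
\end{equation}
With the convex functions $g_\xi(z):=f_\xi(z)-z^\top Hz$, we have
\[
 J(Aw)-\tr(A^\top HA)=\E g_\xi(Aw)-\tr\bigl[HA(I-M(w))A^\top\bigr].
\]
If $H\preceq0$, the right-hand side is convex in $A$ for each admissible $w$. If $H\succeq0$, then $f_\xi$ is convex. By Jensen's inequality, adding to $w$ an independent centered Gaussian vector with covariance $I-M(w)$ does not decrease $J(Aw)$. We may then restrict \eqref{eq:factor} to $M(w)=I$, where the last trace vanishes. In both cases $\chi$ is a supremum of convex functions.

Since $\chi$ is finite, it has a subgradient $G$ at $A_0$. Put $K=\Lambda-H$ and $E=A-A_0$. The subgradient inequality and \eqref{eq:multiplier} give
\[
 \langle G,E\rangle\le\chi(A)-\chi(A_0)
 \le\tr[K(AA^\top-A_0A_0^\top)]
 =2\langle KA_0,E\rangle+\tr(E^\top KE).
\]
Replacing $E$ by $tE$ and letting $t\to0$ from both sides shows that $G=2KA_0$. The outer terms then differ by $\tr(E^\top KE)$, so $K\succeq0$. The middle expression in \eqref{eq:expansion} is the slack in the second inequality above, and so it lies in $[0,\tr(E^\top KE)]$. Finally, \eqref{eq:expansion} gives $\phi(A)=\phi(A_0)+2\langle\Lambda A_0,E\rangle+O(\|E\|_F^2)$. This determines $\Lambda$ when $A_0$ is invertible.
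\end{proof}

To optimize \eqref{eq:expansion} over square roots, define for $K,M,M'\succeq0$
\begin{equation}\label{eq:bures}
\begin{aligned}
 \beta_K(M,M')&:=\min_{O\text{ orthogonal}}\|K^{1/2}(M^{1/2}-M'^{1/2}O)\|_F^2\\
 &\phantom{:}=\tr(KM)+\tr(KM')-2\|M^{1/2}KM'^{1/2}\|_*.
\end{aligned}
\end{equation}
A square matrix $F$ is determined by $FF^\top$ up to a right orthogonal factor. Thus $\beta_K(M,M')$ is also the minimum of $\|F-F'\|_F^2$ over square matrices with $FF^\top=K^{1/2}MK^{1/2}$ and $F'F'^\top=K^{1/2}M'K^{1/2}$. It is the squared Bures--Wasserstein distance between these two weighted matrices \cite{bjl}, and it depends continuously on them. Part (a) below is the second-moment form of Gelbrich's inequality \cite{gelbrich}.

\begin{lemma}[Two distance estimates]\label{lem:bures}
Let $K\succeq0$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item Jointly defined perturbations satisfy $\E\|K^{1/2}(z-z')\|^2\ge\beta_K(M(z),M(z'))$.
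\item Let $M\succ0$, $0\preceq M'\preceq M$, and $c\in[0,1]$. If $v^\top M'v\ge c^2v^\top Mv$ for all $v\in\range(K)$, then
$\beta_K(M,M')\le\frac{1-c}{1+c}\tr[K(M-M')]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bures}]
For (a), write $z=M(z)^{1/2}w$ and $z'=M(z')^{1/2}w'$ with $M(w),M(w')\preceq I$. The Cauchy--Schwarz inequality gives $\|\E[w'w^\top]\|_{\rm op}\le1$. Hence $\E[z^\top Kz']\le\|M(z)^{1/2}KM(z')^{1/2}\|_*$, and (a) follows by expanding the square.

For (b), work on $\range(K)$, where $N:=K^{1/2}MK^{1/2}$ is invertible. Let $N'=K^{1/2}M'K^{1/2}$ and $T=N^{-1/2}N'N^{-1/2}$. The spectrum of $T$ lies in $[c^2,1]$, so $(I-T^{1/2})^2\preceq\frac{1-c}{1+c}(I-T)$. The factors $F=N^{1/2}$ and $F'=N^{1/2}T^{1/2}$ give
\[
 \beta_K(M,M')\le\tr[N(I-T^{1/2})^2]\le\frac{1-c}{1+c}\tr(N-N').\qedhere
\]
\end{proof}

\section{Moment Budgets}\label{sec:moment}

Let $\Lambda$ be the multiplier at $B$. It comes from the unrestricted problem and is the same for all supports. The price of the budget lost by $S$ is
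\begin{equation}\label{eq:delta}
 \delta_S:=\tr[\Lambda(B-\hB)]=\|(I-P_S)B^{1/2}\Lambda^{1/2}\|_F^2.
\end{equation}
For symmetric $G\preceq\Lambda$, define
\begin{equation}\label{eq:E}
 \cE_S(G):=\min_{0\preceq M\preceq\hB}\bigl\{\tr[\Lambda(B-M)]+\beta_{\Lambda-G}(B,M)\bigr\}.
\end{equation}
This function is continuous in $G$, and $\cE_S(G)\ge\cE_S(\Lambda)=\delta_S$. Let $c_S$ be the largest $c\in[0,1]$ such that $v^\top\hB v\ge c^2v^\top Bv$ for all $v\in\range(\Lambda-H)$. Finally, let $\mathcal N$ be the subspace of vectors $v$ such that, almost surely, $f_\xi(z+tv)=f_\xi(z)$ for all $z$ and $t$. We call $\cF:=\mathcal N^\perp$ the \emph{minimal feature space}.

\begin{theorem}[Sharp bounds on the excluded risk]\label{thm:main}
Let $B\succ0$, suppose Assumption~\ref{ass} holds, and let $S$ be any support.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=3pt]
\item The excluded risk satisfies
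\begin{equation}\label{eq:main}
 \delta_S\le\Delta_S\le\cE_S(H)\le\delta_S+\frac{1-c_S}{1+c_S}\tr[(\Lambda-H)(B-\hB)].
\end{equation}
\item If $f_\xi(z)-z^\top H'z$ is concave for some $0\preceq H'\preceq\Lambda$, then also $\Delta_S\ge\cE_S(H')$.
\item If the losses are convex, then, taking $H=0$,
\begin{equation}\label{eq:two}
 \delta_S\le\Delta_S\le\frac{2}{1+c_S}\,\delta_S\le2\delta_S.
\end{equation}
Moreover, $\range(\Lambda)=\cF$, and $S$ is lossless if and only if $B\cF\subseteq\range(S)$.
\item Prescribe any $B\succ0$, any $\Lambda\succeq0$, a positive or negative semidefinite $H\preceq\Lambda$, and a support $S$. Over all instances of Assumption~\ref{ass} with these data, the set of values of $\Delta_S$ is exactly $[\delta_S,\cE_S(H)]$. If a matrix $H'\succeq H$ as in \textup{(ii)} is also prescribed, the set is exactly $[\cE_S(H'),\cE_S(H)]$. Each value is attained by $d$ equally likely quadratic losses.
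\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (i). The lower bound is \eqref{eq:multiplier} at $M=\hB$, combined with \eqref{eq:reduction}. For $0\preceq M\preceq\hB$ and any orthogonal $O$, we have $R_S\ge\cV(M)=\phi(M^{1/2}O)$. Apply \eqref{eq:expansion} with $A_0=B^{1/2}$ and $A=M^{1/2}O$, and minimize over $O$. This gives
\[
 \Delta_S\le\tr[\Lambda(B-M)]+\beta_{\Lambda-H}(B,M).
\]
Minimizing over $M$ yields $\Delta_S\le\cE_S(H)$. The last inequality in \eqref{eq:main} follows from the choice $M=\hB$ and Lemma~\ref{lem:bures}(b).

We next prove (ii). Put $K=\Lambda-H'$, so that $0\preceq K\preceq\Lambda$. For any perturbation $z$, let
\[
 e(z):=R-J(z)-\tr[\Lambda(B-M(z))].
\]
Since $J(z)\le\cV(M(z))$, inequality \eqref{eq:multiplier} gives $e(z)\ge0$. Choose $z_n$ with $M(z_n)\preceq B$ and $J(z_n)\to R$. The nonnegative quantities $e(z_n)$ and $\tr[\Lambda(B-M(z_n))]$ sum to $R-J(z_n)$, so both tend to zero. Because $K\preceq\Lambda$, the positive semidefinite matrix $K^{1/2}(B-M(z_n))K^{1/2}$ has trace tending to zero. Thus
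\begin{equation}\label{eq:saturation}
 K^{1/2}M(z_n)K^{1/2}\to K^{1/2}BK^{1/2}.
\end{equation}
Fix $z$ and couple it with $z_n$, conditionally independently given $\xi$. Up to a constant, $e(z)$ is the sum of $\E[z^\top Kz]$ and the convex functional $\E[z^\top H'z-f_\xi(z)]$. For $0<t<1$ we therefore have
\[
 0\le e\bigl((1-t)z_n+tz\bigr)\le(1-t)e(z_n)+te(z)-t(1-t)\E\|K^{1/2}(z-z_n)\|^2.
\]
Apply Lemma~\ref{lem:bures}(a) and let $n\to\infty$, using \eqref{eq:saturation}. Dividing by $t$ and letting $t\downarrow0$ then gives $e(z)\ge\beta_K(B,M(z))$. Hence $R-J(z)\ge\cE_S(H')$ whenever $M(z)\preceq\hB$, which proves (ii).

For (iii), the bounds \eqref{eq:two} are \eqref{eq:main} with $H=0$. Together with \eqref{eq:delta}, they show that
\[
 \Delta_S=0\iff\delta_S=0\iff\range(B\Lambda)\subseteq\range(S).
\]
It remains to prove that $\ker\Lambda=\mathcal N$. If $v\in\mathcal N$, then \eqref{eq:factor} gives $\phi(B^{1/2}+vu^\top)=\phi(B^{1/2})$ for all $u$. So the gradient $2\Lambda B^{1/2}$ is orthogonal to every $vu^\top$, and $\Lambda v=0$.

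Conversely, suppose $\Lambda v=0$, fix $x\in\R^d$, and consider the convex function
\[
 g(t):=\E\max\{f_\xi(x+tv),f_\xi(x-tv)\},\qquad t\in\R.
\]
We have $g(t)=J(x+t\sigma v)$ for a measurable sign $\sigma=\sigma_t(\xi)$. By \eqref{eq:multiplier} and $\Lambda v=0$, this is at most $R-\tr(\Lambda B)+x^\top\Lambda x$. Thus $g$ is bounded above, and hence constant. By convexity the integrand is at least $f_\xi(x)$, so it equals $f_\xi(x)$ almost surely. Convexity then forces $f_\xi(x\pm tv)=f_\xi(x)$. Taking all rational $x$ and $t$ and using continuity gives $v\in\mathcal N$.

Finally, we prove (iv). For symmetric $G\preceq\Lambda$, let the index $i$ be uniform on $\{1,\dots,d\}$ and set
\[
 f_i(z):=z^\top\Lambda z-\|(\Lambda-G)^{1/2}(z-b_i)\|^2,\qquad b_i:=\sqrt d\,B^{1/2}e_i.
\]
These losses have Hessian $2G$. They satisfy $\cV(M)\le\tr(\Lambda M)$, and the perturbation $z=b_i$ gives equality at $M=B$. So $\Lambda$ is the multiplier at $B$, and
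\[
 R-J(z)=\tr[\Lambda(B-M(z))]+\E\|(\Lambda-G)^{1/2}(z-b_i)\|^2.
\]
Among perturbations with $M(z)=M$, the last term is at least $\beta_{\Lambda-G}(B,M)$ by Lemma~\ref{lem:bures}(a). Equality holds for $z=\sqrt d\,M^{1/2}Oe_i$, where $O$ is optimal in \eqref{eq:bures}. Thus $\Delta_S=\cE_S(G)$. Now move $G$ along the segment from $H$ to $\Lambda$, or from $H$ to $H'$. The prescribed curvature conditions hold along the segment, and by continuity $\cE_S(G)$ takes every value in the stated interval. Parts (i) and (ii) exclude all other values.
\end{proof}

\begin{remark}[Optimality of the constants]
Take $B=\Lambda=I$ and $H=0$. Then $\delta_S=d-k$, while $\cE_S(0)=\min_{0\preceq M\preceq P_S}(2d-2\tr M^{1/2})=2(d-k)$. By part (iv), convex losses of the form \eqref{eq:feature} realize every ratio $\Delta_S/\delta_S\in[1,2]$.
\end{remark}

\begin{remark}[Mean constraints]
Add the constraint $(\E z)(\E z)^\top\preceq\gamma M$, with $\gamma\ge0$ fixed, to the definition of $\cV(M)$. For a single nominal point, this gives the ambiguity set of \cite{delage} on $\R^d$. The new constraint is jointly convex in $(\E z,M)$, and it is preserved by the changes of variables behind \eqref{eq:reduction} and \eqref{eq:factor}. For convex losses, $\cV$ therefore remains concave and $\phi$ remains convex. These are the only properties used for \eqref{eq:two}, which thus holds with the multiplier of the new $\cV$. This covers the subspace approximations of \cite{cheng,cheramin,jiang} at a fixed decision when the uncertainty ranges over $\R^d$.
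\end{remark}

We now compare with \eqref{eq:old} under its own hypotheses. The lower bound there turns out to be exact to first order.

\begin{corollary}[Smooth feature losses]\label{cor:feature}
Assume \eqref{eq:feature}, and put $t_S:=\tr(D-D_S)$ and $c:=\lambda_{\min}(D^{-1/2}D_SD^{-1/2})^{1/2}$. Then $\delta_S=\tr[\Lambda_0(D-D_S)]$, and
\[
 0\le\Delta_S-\delta_S\le\frac{c_D\,t_S^2}{\lambda_{\min}(D)},\qquad
 2\delta_S\le c_Dt_S,\qquad
 \Delta_S\le\frac{c_Dt_S}{1+c}.
\]
In particular, for convex losses the upper bound in \eqref{eq:two} never exceeds the one in \eqref{eq:old}.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:feature}]
Let $\cV_0$ and $\phi_0$ be the value functions of the losses $h_i$. We have $\cV(M)\le\cV_0(S_0^\top MS_0)$. Equality holds at $M=B$ and $M=\hB$, by the part of \cite[Theorem~3.1]{zwx} recalled before \eqref{eq:old}. Hence $S_0\Lambda_0S_0^\top$ is a multiplier at $B$, and by uniqueness it equals $\Lambda$. This identifies $\delta_S$.

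As in \cite{zwx}, the estimate $\|\nabla h_i(x)\|\le\|\nabla h_i(0)\|+L\|x\|$ and the Cauchy--Schwarz inequality control the change of loss along a segment. Used in \eqref{eq:factor}, they give
\begin{equation}\label{eq:lipschitz}
 |\phi_0(A)-\phi_0(A')|\le\bigl(g_0+L\max\{\|A\|_F,\|A'\|_F\}\bigr)\|A-A'\|_F.
\end{equation}
Since $\nabla\phi_0(D^{1/2})=2\Lambda_0D^{1/2}$, it follows that $2\|\Lambda_0\|_{\rm op}\le c_D$. Therefore $2\delta_S\le c_Dt_S$. Also $1-c^2\le t_S/\lambda_{\min}(D)$, so
\begin{equation}\label{eq:angle}
 \frac{1-c}{1+c}\le\frac{t_S}{(1+c)^2\lambda_{\min}(D)}.
\end{equation}
Take $H=-\frac L2S_0S_0^\top$. Then $\range(\Lambda-H)\subseteq\range(S_0)$, so $c_S\ge c$. Moreover, $L\le c_D$ gives $\|\Lambda_0+\frac L2I\|_{\rm op}\le c_D$. The first claim now follows from \eqref{eq:main} and \eqref{eq:angle}. Finally, \eqref{eq:lipschitz} gives $\Delta_S\le(g_0+L\sqrt{\tr D})\,\beta_I(D,D_S)^{1/2}$. Lemma~\ref{lem:bures}(b) and \eqref{eq:angle} turn this into the last claim.
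\end{proof}

For convex losses, Theorem~\ref{thm:main} also settles the minimal dimensions in the cases left open by \cite[Corollary~3.3]{zwx}.

\begin{corollary}[Minimal lossless dimensions]\label{cor:least}
Suppose Assumption~\ref{ass} holds with $H=0$, and set
\[
 \mathcal U_1:=\sum_{v\in\cF}\range(\matop(Bv)),\qquad
 \mathcal U_2:=\sum_{v\in\cF}\range(\matop(Bv)^\top).
\]
Then $V\otimes U$ is lossless if and only if $\mathcal U_1\subseteq\range(U)$ and $\mathcal U_2\subseteq\range(V)$. In particular, the minimal lossless dimensions are $\dim\mathcal U_1$ and $\dim\mathcal U_2$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:least}]
We have $\vecop(Z)\in\range(V\otimes U)$ exactly when $\range(Z)\subseteq\range(U)$ and $\range(Z^\top)\subseteq\range(V)$. Apply this to each vector of $B\cF$ and use Theorem~\ref{thm:main}(iii).
\end{proof}

\begin{example}[A logistic loss]
Let $f(Z)=\log(1+e^{\tr Z})$ on $\R^{n\times n}$, with $n\ge2$. Its gradient has full rank, so \eqref{eq:feature} forces $\range(S_0)=\R^d$. The condition of \cite{zwx} then certifies only the full support. In contrast, $\cF$ is spanned by $\vecop(I)$. Since $\langle I,e_1e_1^\top\rangle>0$, some $B\succ0$ maps $\vecop(I)$ to $\vecop(e_1e_1^\top)$. For this budget the minimal lossless dimensions are $(1,1)$.
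\end{example}

Without convexity, one cannot expect a comparable description. The next proof uses the standard encoding of sign vectors by rank-one matrices.

\begin{proposition}[Concave losses]\label{prop:concave}
It is NP-hard to decide whether a lossless $(1,1)$ support exists, even for a single concave quadratic loss, a budget proportional to $I$, and $\Lambda=0$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
Given $a\in\mathbb Z^n$, it is NP-hard to decide whether $a^\top x=0$ for some $x\in\{\pm1\}^n$ \cite{karp}. Take $B=n^2I$ and
\[
 f(Z)=-\|Z-Z^\top\|_F^2-\sum_{j=1}^n(Z_{jj}-1)^2-\|Za\|^2.
\]
By Jensen's inequality, deterministic perturbations suffice, and these are feasible exactly when $\|Z\|_F\le n$. A solution $x$ gives the feasible zero $Z=xx^\top$ of $f$. Conversely, every zero of $f$ of rank at most one has this form. We can test whether $R=0$ in polynomial time by computing the minimum-norm solution of a linear system. If $R<0$, there is no solution $x$. If $R=0$, then $\Lambda=0$, and a lossless $(1,1)$ support exists exactly when a solution $x$ does.
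\end{proof}

\section{Wasserstein Budgets}\label{sec:wass}

Lemma~\ref{lem:expansion} permits a singular $A_0$, so it also applies to the energy budget $\E\|z\|^2\le\rho^2$, $\rho>0$. Let $\Delta_S^{\rm W}$ be the excluded risk under this budget. Since $\cV(M)=\phi(M^{1/2})$ is continuous and nondecreasing, the unrestricted risk is $\mathcal W(\rho^2)$, where
\[
 \mathcal W(t):=\max\{\cV(M):M\succeq0,\ \tr M=t\}.
\]
Let $M_*$ be a maximizer at $t=\rho^2$, and let $\lambda_*$ be a supergradient of the concave function $\mathcal W$ at that point.

\begin{proposition}[An upper bound without calibration]\label{prop:wass}
Suppose Assumption~\ref{ass} holds with $H=\frac\alpha2I$ for some $\alpha\in\R$. With $a_S:=\tr(S^\top M_*S)^{1/2}$,
\[
 \Delta_S^{\rm W}\le(2\lambda_*-\alpha)\rho(\rho-a_S).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:wass}]
Because $\cV(M)\le\mathcal W(\tr M)\le\cV(M_*)+\lambda_*\tr(M-M_*)$, the matrix $\lambda_*I$ is a multiplier at $M_*$. Let $A_0=M_*^{1/2}$ and $A=(\rho/a_S)SS^\top A_0$. If $a_S=0$, take instead any $A$ with columns in $\range(S)$ and $\|A\|_F=\rho$. In either case $\|A\|_F=\|A_0\|_F=\rho$ and $\|A-A_0\|_F^2=2\rho(\rho-a_S)$. The restricted risk is at least $\phi(A)$, so \eqref{eq:expansion} proves the claim.
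\end{proof}

For $\alpha=-L$, this recovers the upper bound of \cite[Theorem~4.1]{zwx} without smoothness and without the calibration hypothesis, which requires $\lambda_*>L/2$. For convex losses the coefficient drops from $2\lambda_*+L$ to $2\lambda_*$. We do not extend the lower bound of that theorem.

\section{Support Selection}\label{sec:selection}

We return to the moment budget and assume that the losses are convex. By \eqref{eq:delta} and \eqref{eq:two}, minimizing $\Delta_S$ is a least-squares problem up to a factor $2$. We first use this to choose a support, and then show that the factor cannot be avoided.

\subsection{Spectral supports}

Let $B=B_2\otimes B_1$, with $B_j\succ0$ of order $m_j$. Write
\[
 B^{1/2}\Lambda B^{1/2}=\sum_l\vecop(G_l)\vecop(G_l)^\top,\qquad
 T_1:=\sum_lG_lG_l^\top,\qquad T_2:=\sum_lG_l^\top G_l.
\]
Let $\tau_1$ be the sum of all but the $r$ largest eigenvalues of $T_1$. Let $\widehat U$ be an orthonormal basis for the image under $B_1^{1/2}$ of the span of $r$ leading eigenvectors of $T_1$. Define $\tau_2$ and $\widehat V$ in the same way from $T_2$, $B_2$, and $s$, and put $\widehat S=\widehat V\otimes\widehat U$.

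\begin{theorem}[Near-optimal supports]\label{thm:spectral}
Suppose Assumption~\ref{ass} holds with $H=0$. With the infimum taken over all $(r,s)$ supports,
\[
 \max\{\tau_1,\tau_2\}\le\inf_S\Delta_S\le\Delta_{\widehat S}\le2(\tau_1+\tau_2).
\]
Thus $\widehat S$ is optimal within a factor $4$, and within a factor $2$ if $r=m_1$ or $s=m_2$. In particular, for any $B\succ0$, if $\mu_1\ge\dots\ge\mu_d$ are the eigenvalues of $B\Lambda$, then
\begin{equation}\label{eq:tail}
 \sum_{j>k}\mu_j\le\inf_{S\in\R^{d\times k}}\Delta_S\le2\sum_{j>k}\mu_j,
\end{equation}
and the span of $k$ leading eigenvectors of $B\Lambda$ satisfies the upper bound.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
For $S=V\otimes U$ we have $P_S=P_2\otimes P_1$, where $P_1$ and $P_2$ project orthogonally onto $\range(B_1^{-1/2}U)$ and $\range(B_2^{-1/2}V)$. By \eqref{eq:delta},
\[
 \delta_S=\sum_l\|G_l-P_1G_lP_2\|_F^2
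 =\sum_l\|(I-P_1)G_l\|_F^2+\sum_l\|P_1G_l(I-P_2)\|_F^2.
\]
This identity and its transposed version place $\delta_S$ between the maximum and the sum of the two numbers $\tr[(I-P_j)T_j]$. Each of these is at least $\tau_j$, with equality for $\widehat S$. The first claim now follows from \eqref{eq:two}. For \eqref{eq:tail}, take $m_1=d$, $r=k$, and $m_2=s=1$. Then $\tau_2=0$ and $T_1=B^{1/2}\Lambda B^{1/2}$, and $B^{1/2}$ maps the eigenvectors of $T_1$ to those of $B\Lambda$.
\end{proof}

\begin{remark}[Inexact multipliers]\label{rem:inexact}
For finitely many losses $f_i(z)=\max_j(g_{ij}^\top z+b_{ij})$, the dual problem of \cite[Proposition~2.3]{zwx} is the semidefinite program
\[
 R=\min_{\Lambda',u}\Bigl\{\tr(\Lambda'B)+\sum_ip_iu_i:\
 \begin{pmatrix}\Lambda'&-g_{ij}/2\\-g_{ij}^\top/2&u_i-b_{ij}\end{pmatrix}\succeq0\ \text{ for all }i,j\Bigr\}.
\]
It has explicit strictly feasible points and explicitly bounded sublevel sets, so it can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ \cite{gls}. The same holds for $R_S$, in the coordinates of a rational basis of $\range(S)$.

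An $\varepsilon$-optimal $\Lambda'$ is enough for support selection. By weak duality it satisfies \eqref{eq:multiplier} at $B$ up to an additive $\varepsilon$. Put $\delta_S'=\tr[\Lambda'(B-\hB)]$. The convex function $g(t)=\phi(B^{1/2}[P_S+t(I-P_S)])$ then satisfies $g(t)\le g(1)+\varepsilon+(t^2-1)\delta_S'$. Since $\Delta_S=g(1)-g(0)\le[g(1+h)-g(1)]/h$ for $h>0$, we obtain
\[
 \delta_S'-\varepsilon\le\Delta_S\le(2+h)\delta_S'+\varepsilon/h.
\]
Hence the $k$-dimensional spectral support built from $\Lambda'$ has excluded risk at most $(2+h)(\inf_S\Delta_S+\varepsilon)+\varepsilon/h$.
\end{remark}

\subsection{The approximation threshold}

We use two known results. First, for every $\eta>0$, it is NP-hard to approximate the clique number, or equivalently the independence number $\alpha$, of an $n$-vertex graph within a factor $n^{1-\eta}$ \cite{zuckerman}. Thus, for $\eta<1/2$ and unless $\mathrm P=\mathrm{NP}$, no polynomial-time test separates $\alpha\ge n^{1-\eta}$ from $\alpha<n^\eta$. Indeed, such a test would always place $\alpha$ in $[n^\eta,n]$ or in $[1,n^{1-\eta}]$. Second, a graph with no clique of size $t$ and with independence number at most $\alpha$ has fewer than $\binom{\alpha+t-1}{t-1}\le(\alpha+1)^{t-1}$ vertices \cite{es}.

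\begin{theorem}[Optimality of the factor two]\label{thm:hard}
Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given an instance and $k<d$, distinguishes between
\[
 \inf_{S\in\R^{d\times k}}\Delta_S=1-\frac kd
 \qquad\text{and}\qquad
 \inf_{S\in\R^{d\times k}}\Delta_S\ge(2-\varepsilon)\Bigl(1-\frac kd\Bigr).
\]
This holds even if $B=I/d$, there are $d$ equally likely observations, each loss is an explicitly listed maximum of affine functions, and $\Lambda$ is a diagonal matrix given in the input.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Set $t=\lceil8/\varepsilon\rceil$ and $\eta=1/(2t)$. Given a graph on $\{1,\dots,n\}$, put $m=\lceil n^{1-\eta}\rceil$. We may assume that $n$ is large enough for $m<n$ and $2^t\sqrt n\le\varepsilon m/2$.

We first construct the instance. Let $\mathcal C$ be the set of cliques of size $t$. Index both the coordinates and the observations by the vertices $j$ and the cliques $C\in\mathcal C$, and use $i$ for an index of either type. Thus $d=n+|\mathcal C|\le n+n^t$, and we set $k=d-m$. Let $\Gamma$ be diagonal, with $\Gamma_{jj}=1$ and $\Gamma_{CC}=2m$. Restricting the rows of a Sylvester--Hadamard matrix to $|\mathcal C|$ columns gives a list $\Sigma$ of at most $2|\mathcal C|+1$ vectors in $\{\pm1\}^{\mathcal C}$ over which $\sigma\sigma^\top$ averages to $I$. Define
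\[
 \mathcal A_j:=\{e_j\}\cup\Bigl\{\sum_{C\ni j}\sigma_Ce_C:\sigma\in\Sigma\Bigr\},\qquad
 \mathcal A_C:=\{e_C,0\},
\]
and
\[
 f_i(z):=\max_{a\in\mathcal A_i}\bigl(2a^\top\Gamma z-a^\top\Gamma a\bigr)
 =z^\top\Gamma z-\min_{a\in\mathcal A_i}\|\Gamma^{1/2}(z-a)\|^2.
\]
For fixed $\varepsilon$, the construction takes polynomial time.

Given a perturbation $z$, let $z_i$ have its conditional law at observation $i$. Let $a_i\in\mathcal A_i$ attain the minimum above at $z_i$, with ties broken in a fixed order. Put $N=\sum_i\E[z_iz_i^\top]$. The budget $B=I/d$ reads $N\preceq I$, and on a support $S$ it reads $N\preceq SS^\top$. We have $\cV(M)\le\tr(\Gamma M)$, and $z_i=e_i$ gives equality at $M=B$. Hence $\Lambda=\Gamma$, and
\begin{equation}\label{eq:gap}
 d\,(R-J(z))=\tr[\Gamma(I-N)]+\sum_i\E\|\Gamma^{1/2}(z_i-a_i)\|^2.
\end{equation}
For $S\in\R^{d\times k}$, the projector $Q=I-SS^\top$ has trace $m$. So $d\Delta_S\ge\tr(\Gamma Q)\ge m$ for every such support.

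Suppose now that $\alpha\ge n^{1-\eta}$, and take an independent set $\mathcal I$ of size $m$. Let $S$ have the columns $e_i$, $i\notin\mathcal I$. For $j\in\mathcal I$, set $z_j=\sum_{C\ni j}\sigma_Ce_C$ with $\sigma$ uniform on $\Sigma$. Set $z_C=0$ if $C$ meets $\mathcal I$, and set $z_i=e_i$ in all other cases. Each clique contains at most one vertex of $\mathcal I$, so $N=SS^\top$. Also $z_i\in\mathcal A_i$ for every $i$. The right-hand side of \eqref{eq:gap} is therefore $m$, and $\inf_S\Delta_S=m/d=1-k/d$.

Suppose instead that $\alpha<n^\eta$. Fix any support $S\in\R^{d\times k}$ and any perturbation feasible on it. We show that \eqref{eq:gap} is at least $(2-\varepsilon)m$, and we may assume that it is at most $2m$. Let $y_j$ be the probability that $a_j\ne e_j$. For each clique $C$, the weight $\Gamma_{CC}=2m$ forces $\sum_i\E[e_C^\top(z_i-a_i)]^2\le1$. The budget gives $\sum_i\E(e_C^\top z_i)^2\le1$. By Minkowski's inequality,
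\[
 \sum_{j\in C}y_j=\sum_{j\in C}\E(e_C^\top a_j)^2\le4.
\]
Hence the set $\{j:y_j>4/t\}$ contains no clique of size $t$. By the Ramsey bound, its size is at most $(2n^\eta)^t=2^t\sqrt n\le\varepsilon m/2$. Since $0\le Q_{jj}\le1$ and $\sum_jQ_{jj}\le m$, it follows that
\begin{equation}\label{eq:light}
 \sum_jy_jQ_{jj}\le\frac{4m}{t}+\frac{\varepsilon m}{2}\le\varepsilon m.
\end{equation}
We now bound the two terms in \eqref{eq:gap}. From $I-N\succeq Q$ and $\Gamma_{CC}\ge2$,
\[
 \tr[\Gamma(I-N)]\ge\sum_jQ_{jj}+2\sum_CQ_{CC}.
\]
From $\Gamma\succeq I\succeq Q$ and $Qz_j=0$,
\[
 \sum_i\E\|\Gamma^{1/2}(z_i-a_i)\|^2\ge\sum_j\E\|Qa_j\|^2\ge\sum_j(1-y_j)Q_{jj}.
\]
Adding these bounds and using \eqref{eq:light} gives $d(R-J(z))\ge2\tr Q-\varepsilon m=(2-\varepsilon)m$. An algorithm as in the statement would thus separate $\alpha\ge n^{1-\eta}$ from $\alpha<n^\eta$.
\end{proof}

By Remark~\ref{rem:inexact}, the excluded risk of a given support can be evaluated to high accuracy on these instances. Theorem~\ref{thm:hard} therefore also rules out finding a support within any constant factor below $2$, unless $\mathrm P=\mathrm{NP}$. Taking $m_2=1$ gives the same lower bound for $(r,s)$ supports.

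\section{Closing Remarks}

Under a moment budget, the multiplier and a lower curvature bound determine the exact range of the excluded risk. For convex losses the endpoints differ by at most a factor $2$, and this is also the polynomial-time approximation threshold for choosing a subspace. When both the row and the column space are restricted, our results place the threshold for separable budgets between $2$ and $4$ but do not determine it. For nonseparable budgets, Theorem~\ref{thm:main} and Corollary~\ref{cor:least} still apply, but we give no selection guarantee for $(r,s)$ supports below the lossless dimensions.

\end{document}
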